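\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newcommand{\Bn}{\mathcal{B}_{n}}
\newcommand{\Bi}{\mathcal{B}_{\infty}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{\textbf{Exact order of the size distortion when testing for change in
mean under heteroskedasticity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.}

We study the null distribution of the Lagrange Multiplier (CUSUM) test for
change in the mean of a Gaussian time series with unknown variances. Boutahar
(2011) obtained the Kolmogorov limit when the variances are bounded and their
averages converge. We remove both assumptions and give upper and lower bounds
for the size distortion which hold for every sample size and all variances. Up
to a sampling error, of order $n^{-1/2}$ in Boutahar's setting, the distortion
is at most a multiple of the squared Sobolev norm of order $1/4$ of the centred
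variance profile. At the usual levels it is at least a multiple of the same
quantity computed away from the ends of the sample. Hence a profile at distance
$\Delta$ from the diagonal causes a distortion $O(\Delta^{3/2})$, and the
exponent is optimal. We deduce that, for a fixed sequence of variances, the
Kolmogorov limit holds if and only if their average is slowly varying. We end
with non-Gaussian errors and an application to long memory volatility.

\textit{AMS classification codes:} 62G10, 62E17, 60F17, 60J65, 62M10

\section{Introduction}

Tests built on partial sums are known to be sensitive to changes in variance.
Cavaliere and Taylor (2005) show that the limits of stationarity tests depend
on the variance profile, that is, on the share of the total variance
accumulated up to each date. For changes in mean, Dalla et al.\ (2015) and
G\'{o}recki et al.\ (2018) derive limiting distributions under
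heteroskedasticity, while Zhou (2013) and Pe\v{s}ta and Wendler (2020) obtain
critical values by the bootstrap. Mies and Steland (2023) and Bonnerjee et al.\
(2024) give Gaussian approximations, with rates, for nonstationary partial
sums. Recently, Heinrichs and Mies (2026) constructed a different,
self-normalised statistic with conservative critical values that do not depend
on the profile.

These works describe the limit for a given profile, or they modify the test.
They leave open how large the error of the usual critical values is, and for
exactly which variances it disappears. We answer both questions in the model
\begin{equation}
y_{t}=\mu_{t}+\sigma_{t}\varepsilon_{t},\qquad 1\leq t\leq n,\quad n\geq 2.
\label{yt}
\end{equation}
Until Section 4 the $\varepsilon_{t}$ are independent $N(0,1)$ variables. The
$\sigma_{t}$ are arbitrary positive numbers, which may depend on $n$. The null
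hypothesis is $H_{0}:\mu_{1}=\dots=\mu_{n}$, and the statistic is
\begin{equation*}
\Bn=\frac{1}{\sqrt{n}\,\widehat{\sigma}}\max_{1\leq k\leq n}
\Big|\sum_{t=1}^{k}(y_{t}-\widehat{\mu})\Big|,
\end{equation*}
where $\widehat{\mu}=\sum_{t}y_{t}/n$ and
$\widehat{\sigma}^{2}=\sum_{t}(y_{t}-\widehat{\mu})^{2}/n$. Let $B$ be a
Brownian bridge. The variable $\Bi=\sup_{[0,1]}|B|$ has the Kolmogorov
distribution function $K(z)=1+2\sum_{k\geq1}(-1)^{k}e^{-2k^{2}z^{2}}$.

Theorem 1 of Boutahar (2011) states that $\Bn\rightarrow\Bi$ in distribution
under $H_{0}$ if $(\sigma_{t})_{t\geq1}$ is a sequence with
\begin{equation}
\sup_{t}\sigma_{t}<\infty,\qquad
\frac{1}{n}\sum_{t=1}^{n}\sigma_{t}^{2}\rightarrow\overline{\sigma}^{2}>0 .
\label{bou}
\end{equation}
We replace this limit by two-sided bounds for the size distortion
\begin{equation*}
D_{n}(z)=P(\Bn>z)-P(\Bi>z),
\end{equation*}
and we replace (\ref{bou}) by a necessary and sufficient condition.

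The problem amounts to perturbing a boundary crossing probability. Borovkov and
Novikov (2005) bound the effect of a perturbation linearly in its supremum
norm. Borovkov and Downes (2010) and Liang and Borovkov (2024) compute
derivatives with respect to the boundary, and Liang (2026) studies Taylor
expansions. Here the linear term vanishes, and the second order effect must be
controlled uniformly over perturbations with arbitrarily large slopes and fast
oscillations. To our knowledge the resulting estimate, Theorem A1, is new. Its
proof uses the decomposition of a Brownian path at its maximum (Williams
(1974), Pitman and Yor (1996)), the inequality of Anderson (1955), and the
classical first and second moment methods for hitting probabilities.

\section{Distribution of $\Bn$ under the null}

\subsection{Finite sample bounds}

Put $V_{n}=\sum_{t=1}^{n}\sigma_{t}^{2}$, $v_{t}=\sigma_{t}^{2}/V_{n}$ and
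$\eta_{k}=v_{1}+\dots+v_{k}$, with $\eta_{0}=0$. Define
\begin{equation*}
\rho_{n}=\Big(\sum_{t=1}^{n}v_{t}^{2}\Big)^{1/2},\qquad
\Delta_{n}=\max_{k\leq n}\Big|\eta_{k}-\frac{k}{n}\Big|,\qquad
\nu_{n}=\sum_{t=1}^{n}\Big|v_{t}-\frac{1}{n}\Big|\leq2 .
\end{equation*}
The centred variance profile is the function $h_{n}$ which satisfies
$h_{n}(\eta_{k})=\eta_{k}-k/n$, is linear between these points and vanishes
outside $[0,1]$. Its squared Sobolev norm of order $1/4$ is
\begin{equation*}
H_{n}=\iint_{\mathbb{R}^{2}}
\frac{(h_{n}(s)-h_{n}(s'))^{2}}{|s-s'|^{3/2}}\,ds\,ds' .
\end{equation*}
For $0<a<1/2$ we write $H_{n}(a)$ for the same integral over $[a,1-a]^{2}$.

\medskip
\textbf{Theorem 1}. \textit{There is an absolute constant $C$ such that the
following holds in the model (\ref{yt}) under $H_{0}$, for all $n$ and all
$\sigma_{1},\dots,\sigma_{n}$.}

\textit{i) For every $z>0$,}
\begin{equation}
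-C\rho_{n}\leq D_{n}(z)\leq C(H_{n}+\rho_{n}).  \label{up}
\end{equation}

\textit{ii) For every $z\geq1$ and $0<a<1/2$ there is $c>0$, depending only on
$z$ and $a$, such that}
\begin{equation}
D_{n}(z)\geq cH_{n}(a)-C\rho_{n}.  \label{low}
\end{equation}

\textit{iii) We have $H_{n}\leq16\sqrt{2\nu_{n}}\,\Delta_{n}^{3/2}$, and
$H_{n}(a)\geq\Delta_{n}^{4}/256$ whenever $a\leq\Delta_{n}/8$. In particular}
\begin{equation}
\sup_{z}\left|P(\Bn\leq z)-K(z)\right|\leq C\big(\Delta_{n}^{3/2}+\rho_{n}\big).
\label{be}
\end{equation}

All proofs are collected in the Appendix.

\medskip
\textbf{Remark 1.} Condition (\ref{bou}) gives $\rho_{n}=O(n^{-1/2})$ and
$\Delta_{n}\rightarrow0$. So (\ref{be}) contains Boutahar's theorem and adds a
rate. A passage to the limit extends (\ref{be}) to the case where some, but not
all, of the $\sigma_{t}$ vanish. Theorem 4 shows that neither exponent in
(\ref{be}) can be increased.

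\medskip
\textbf{Remark 2.} The restriction $z\geq1$ comes from the proof. It covers all
nominal levels up to $26\%$. The trimming in (\ref{low}) cannot be dropped.
Indeed, let $h_{n}$ be supported by $[0,\delta]$, with $\Delta_{n}$ of order
$\delta$. Then $H_{n}$ is at least of order $\delta^{3}$ by (\ref{l2}) below.
But (\ref{M}) and (\ref{stud}) give
$D_{n}(z)\leq C\rho_{n}+P(\sup_{[0,\delta]}|B|+\delta|Z|>z)$ with $Z$ standard
normal, and this probability is exponentially small in $1/\delta$.

\subsection{Limiting distribution}

\textbf{Theorem 2}. \textit{Consider the model (\ref{yt}) under $H_{0}$.}

\textit{i) Let the variances depend on $n$, with $\max_{t}v_{t}\rightarrow0$.
Then the following are equivalent: (a) $\Bn\rightarrow\Bi$ in distribution; (b)
$D_{n}(z)\rightarrow0$ for one value $z\geq1$; (c) $\Delta_{n}\rightarrow0$.}

\textit{ii) Let $(\sigma_{t})_{t\geq1}$ be any positive sequence which does not
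depend on $n$. Then $\Bn\rightarrow\Bi$ in distribution if and only if
$V_{n}/n$ is slowly varying, that is,}
\begin{equation}
V_{[n\tau]}/V_{n}\rightarrow\tau\quad\text{\textit{for all }}\tau\in(0,1).
\label{sv}
\end{equation}

\textbf{Remark 3.} The variances $\log(1+t)$, $1/\log(1+t)$ and
$2+\sin\log\log(2+t)$ satisfy (\ref{sv}) but not (\ref{bou}). Part ii) has no
side condition: the negligibility of each observation follows from the limit
law. Li et al.\ (2026) prove an implication of this type for the normal limit
of a single self-normalised sum.

\section{Size distortion of $\Bn$}

\subsection{Distortion under abrupt or smooth changes in variance}

Let $b:[0,1]\rightarrow[-1,1]$ be piecewise continuous and not almost
everywhere constant, and let
\begin{equation}
\sigma_{t}^{2}=1+\delta\,b(t/n),\qquad0<\delta<1 .  \label{amp}
\end{equation}
Up to a scale factor, this includes finitely many breaks as well as logistic
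and exponential transitions.

\medskip
\textbf{Theorem 3}. \textit{Assume $H_{0}$ and (\ref{amp}), and let $z\geq1$.
There are $c,C>0$, depending only on $b$ and $z$, such that}
\begin{equation*}
c\delta^{2}-Cn^{-1/2}\leq D_{n}(z)\leq C(\delta^{2}+n^{-1/2}).
\end{equation*}

\textbf{Remark 4.} For fixed $\delta$ the test overrejects even in the limit.
The remark which follows Theorem 1 in Boutahar (2011) lists such variances as
examples. They depend on $n$, however, and the proof given there does not apply
to them. The rejection rate of $6.3\%$ at the $5\%$ level reported there for
$n=1000$ is in line with Theorem 3.

\subsection{Distortion under recurrent changes in variance}

Suppose now that the sample consists of $2m$ blocks of equal length, on which
$\sigma_{t}^{2}$ equals $3/2$ and $1/2$ in turn. Then $\Delta_{n}=1/(4m)$.

\medskip
\textbf{Theorem 4}. \textit{i) For these variances, under $H_{0}$ and for
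$z\geq1$, there are $c,C>0$ depending only on $z$ such that}
\begin{equation*}
cm^{-3/2}-Cn^{-1/2}\leq D_{n}(z)\leq C(m^{-3/2}+n^{-1/2}).
\end{equation*}

\textit{ii) For a constant variance, under $H_{0}$,
$\liminf_{n}\sqrt{n}\sup_{z}|D_{n}(z)|>0$.}

\medskip
Thus $m$ cycles of volatility cause a distortion of exact order $m^{-3/2}$ as
long as $m=o(n^{1/3})$.

\section{Non-Gaussian and dependent errors}

Theorem 1 can be combined with any Gaussian approximation of partial sums. Let
$y_{t}=\mu+e_{t}$ with arbitrary errors, and let $\widehat{\sigma}^{2}$ in $\Bn$
be any variance estimator, for instance one of the long-run variance. We set
$\Bn=0$ if $\widehat{\sigma}=0$.

\medskip
\textbf{Theorem 5}. \textit{Assume that, for some positive numbers
$\sigma_{1},\dots,\sigma_{n}$ and $r_{n}$, the errors can be defined on one
probability space with a Brownian motion $W$ so that}
\begin{equation*}
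P\Big(\max_{k\leq n}\Big|V_{n}^{-1/2}\sum_{t=1}^{k}e_{t}-W(\eta_{k})\Big|
+\Big|\frac{n\widehat{\sigma}^{2}}{V_{n}}-1\Big|>r_{n}\Big)\leq r_{n}.
\end{equation*}
\textit{Then (\ref{up}), (\ref{low}) and (\ref{be}) hold with $\rho_{n}+r_{n}$
in place of $\rho_{n}$. In particular, Theorem 2 i) holds for the original
statistic whenever the $\varepsilon_{t}$ are i.i.d.\ with mean $0$ and variance
$1$.}

\medskip
We do not claim that the term $r_{n}$ is optimal.

\section{Application to long memory volatility}

Financial returns are often modelled by (\ref{yt}) with a random and persistent
volatility. Since the constants in Theorem 1 do not depend on the variances,
the theorem can be applied conditionally on them.

\medskip
\textbf{Theorem 6}. \textit{Assume $H_{0}$. Let $(\sigma_{t}^{2})$ be a
stationary process with values in a compact subset of $(0,\infty)$, independent
of the Gaussian noise $(\varepsilon_{t})$. Suppose that
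$\mathrm{var}(V_{n})\sim\kappa n^{1+2d}$ with $\kappa>0$ and $0\leq d<1/2$.
Then}
\begin{equation*}
\sup_{z}|D_{n}(z)|=O(n^{-1/2}+n^{2d-1}).
\end{equation*}
\textit{If $d>1/4$, then $\liminf_{n}n^{1-2d}D_{n}(z)>0$ for every $z\geq1$.}

\medskip
The homoskedastic rate $n^{-1/2}$ is therefore preserved if and only if
$d\leq1/4$.

\bigskip
\textbf{Appendix. Proofs}

\medskip
Theorem 1 rests on an estimate for a shifted Brownian bridge, which we prove
first. We omit the subscript $n$. From now on $s,t$ are continuous times,
observations are indexed by $k$, and $\|\cdot\|$ is the supremum norm. The
positive constants $c,C$ may change from line to line. They are absolute unless
otherwise stated.

The function $g(s)=s-h(s)$ is continuous and increasing, and it maps $[0,1]$
onto itself. Hence
\begin{equation}
h(t)-h(s)\leq t-s\quad\text{and}\quad|h(t)-h(s)|\leq1\qquad(s<t).  \label{lip}
\end{equation}
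By (\ref{lip}), $|h|$ decreases with speed at most $1$ on one side of a point
where $|h|=\Delta$. This gives the first inequality in
\begin{equation}
\Delta^{3}/3\leq\textstyle\int h^{2}\leq H ,  \label{l2}
\end{equation}
and the second follows by restricting the integral $H$ to
$[0,1]\times[1,\infty)$. Let $v(s)$ be the length of the cell
$[\eta_{k-1},\eta_{k})$ which contains $s$. We have $v(s)\leq\rho$, and the
Cauchy--Schwarz inequality gives
\begin{equation}
n^{-1/2}\leq\rho,\qquad\int_{0}^{1}\sqrt{v(s)}\,ds=\sum_{k}v_{k}^{3/2}\leq\rho .
\label{mesh}
\end{equation}
We also use the classical bounds $K(y)\leq C\min(y^{3},y^{4})$ and
$1-K(y)\leq2e^{-2y^{2}}$.

Anderson's inequality states that, for a centred Gaussian element $X$, a
continuous seminorm $N$ and a fixed $f$, the probability
$P(N(X+\lambda f)\leq z)$ is a nonincreasing function of $|\lambda|$. It
applies in particular to
\begin{equation*}
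\Psi(\lambda)=P\Big(\max_{k}|B(\eta_{k})+\lambda h(\eta_{k})|\leq z\Big).
\end{equation*}

\textbf{Theorem A1}. \textit{Assume that $\rho\leq1/40$. For all $z>0$ and all
real $\lambda$,}
\begin{equation}
K(z)-C(1+|\lambda|)^{4}H\leq\Psi(\lambda)\leq K(z)+C\rho .  \label{a1}
\end{equation}
\textit{For $z\geq1$ and $0<a<1/2$ there are $\lambda_{1},c>0$, depending only
on $z$ and $a$, such that}
\begin{equation}
\Psi(\lambda)\leq K(z)+C\rho-cH(a)\qquad\text{\textit{for }}
|\lambda|\geq\lambda_{1}.  \label{a2}
\end{equation}

\textbf{Proof}. Let $M^{\pm}=\max(\pm B)$, and let $\theta^{\pm}$ be the almost
surely unique points where these maxima are attained. We use the following
decomposition (Williams (1974), Pitman and Yor (1996)). Put
$\varphi_{x}(T)=x(2\pi T^{3})^{-1/2}e^{-x^{2}/(2T)}$. The pair
$(M^{+},\theta^{+})$ has the density
\begin{equation}
p(x,s)=2\sqrt{2\pi}\,\varphi_{x}(s)\varphi_{x}(1-s)
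=\sqrt{\frac{2}{\pi}}\,\frac{\zeta^{3/2}e^{-\zeta/2}}{x},\qquad
\zeta=\frac{x^{2}}{s(1-s)} .  \label{p}
\end{equation}
In particular $\theta^{+}$ is uniform. Let $P_{x,s}$ be the conditional law
given $(M^{+},\theta^{+})=(x,s)$. Under $P_{x,s}$, the paths $(B(t))_{t\leq s}$
and $(B(1-t))_{t\leq1-s}$ are independent Brownian motions conditioned to hit
$x$ for the first time at $s$ and at $1-s$. Equivalently, $R=x-B$ can be
realised as $|\bR|$, where $\bR$ is a Brownian motion in $\mathbb{R}^{3}$ pinned
at $\bR(s)=0$ and $\bR(0)=\bR(1)=x\mathbf{e}$, for a unit vector $\mathbf{e}$.

Write $d=|t-s|$, and let $T$ be $s$ if $t<s$ and $1-s$ otherwise. Then
\begin{equation}
\bR(t)\sim N\big((d/T)x\mathbf{e},\ d(1-d/T)I_{3}\big).  \label{gauss}
\end{equation}
If $d\leq T/2$, the variance is at least $d/2$. If $d>T/2$, the mean has norm at
least $x/2$, so the density is at most $Cx^{-3}$ on the ball of radius $x/4$
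about the origin. Hence, for all $r>0$,
\begin{equation}
P_{x,s}(R(t)\leq r)\leq C(1+x^{-3})\,r^{3}|t-s|^{-3/2}.  \label{ball}
\end{equation}

In Steps 1 to 4 we put $f=\lambda h$ and assume that $\|f\|\leq z/4$. Define
\begin{align*}
A_{f}&=\{M^{+}+f(\theta^{+})\leq z,\ M^{-}-f(\theta^{-})\leq z\},\\
G_{f}&=\{\textstyle\max_{k}|(B+f)(\eta_{k})|\leq z\}.
\end{align*}
The event $A_{f}$ tests $B+f$ only at the two extreme points of $B$. The Sobolev
norm will come from crossings at other points. Note that replacing $B$ by $-B$
exchanges $(M^{+},\theta^{+})$ with $(M^{-},\theta^{-})$, and turns
$A_{f},G_{f}$ into $A_{-f},G_{-f}$.

\medskip
\textit{Step 1. The probability of $A_{f}$.} We show that
\begin{equation}
|P(A_{f})-K(z)|\leq C\textstyle\int f^{2},  \label{s1a}
\end{equation}
and that for $z\geq1$ there is $\lambda_{0}=\lambda_{0}(z)\in(0,1/4]$ such that
\begin{equation}
P(A_{f})\leq K(z)\qquad\text{if }\|f\|\leq\lambda_{0}.  \label{s1b}
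\end{equation}

Let $\varphi_{x,y}$ be the density of the exit time of Brownian motion from
$(-y,x)$, restricted to exits at $x$. With $l=x+y$ (see Borodin and Salminen
(2002)),
\begin{equation*}
\varphi_{x,y}(T)=\sum_{k\in\mathbb{Z}}\varphi_{x+2kl}(T)
=\frac{\pi}{l^{2}}\sum_{k\geq1}k\sin\Big(\frac{k\pi x}{l}\Big)
e^{-k^{2}\pi^{2}T/(2l^{2})}.
\end{equation*}
The decomposition gives
\begin{equation*}
q(x,y,s):=p(x,s)P_{x,s}(M^{-}\leq y)
=2\sqrt{2\pi}\,\varphi_{x,y}(s)\varphi_{x,y}(1-s).
\end{equation*}
For $x,y\in[1/2,2]$, the function $\varphi_{x,y}(T)$ and its gradient in $(x,y)$
are bounded by $Ce^{-c(T+1/T)}$. This follows from the first series for
$T\leq1$ and from the second for $T>1$. Moreover
$\varphi_{x,y}(T)=z^{-2}\varphi_{x/z,y/z}(T/z^{2})$, and one of $s,1-s$ lies in
$[1/2,1]$. So for $x,y\in[z/2,2z]$,
\begin{equation}
|\partial_{x}q|+|\partial_{y}q|\leq Cz^{-5}e^{-c(z^{2}+z^{-2})}\leq C .
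\label{grad}
\end{equation}

Put $\delta^{\pm}=\ind\{M^{\pm}\pm f(\theta^{\pm})\leq z\}-\ind\{M^{\pm}\leq z\}$,
$b=|f(s)|$ and $b^{\pm}=|f(\theta^{\pm})|$. Expanding the indicator of $A_{f}$
and using the symmetry, we get
\begin{equation}
P(A_{f})-K(z)=\int_{0}^{1}\!\!\int_{z-b}^{z}
\big(q(x+b,z,s)-q(x,z,s)\big)\,dx\,ds+E(\delta^{+}\delta^{-}).  \label{exp}
\end{equation}
We split according to which of $b^{+},b^{-}$ is larger. By symmetry,
\begin{equation*}
E|\delta^{+}\delta^{-}|\leq2P\big(|M^{+}-z|\leq b^{+},\ |M^{-}-z|\leq b^{+}\big).
\end{equation*}
By (\ref{grad}), this probability and the integral in (\ref{exp}) are both at
most $C\int f^{2}$ in absolute value. This proves (\ref{s1a}).

For (\ref{s1b}) we keep track of the signs. If $\delta^{+}=\delta^{-}=1$, then
$f(\theta^{+})<0<f(\theta^{-})$. The part of this event where $b^{+}\geq b^{-}$
lies in $\{f(\theta^{+})<0,\ M^{+},M^{-}\in(z,z+b^{+}]\}$. By symmetry, the
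other part has probability at most
$P(f(\theta^{+})>0,\ M^{+},M^{-}\in(z,z+b^{+}])$. The case
$\delta^{+}=\delta^{-}=-1$ is treated in the same way. Therefore
\begin{equation}
E(\delta^{+}\delta^{-})\leq P\big(M^{+},M^{-}\in(z,z+b^{+}]\big)
+P\big(M^{+},M^{-}\in(z-b^{+},z]\big).  \label{cross}
\end{equation}
Write $q=p\,\Gamma_{s}\Gamma_{1-s}$, where
$\Gamma_{T}=\sum_{k\in\mathbb{Z}}(1+2kl/x)e^{-2kl(kl+x)/T}$. At $x=y=z\geq1$,
put $\omega=z^{2}/T\geq1$ and $\alpha_{k}=e^{-4k(2k+1)\omega}$. Then
\begin{align*}
\Gamma_{T}&=\textstyle\sum_{k}(4k+1)\alpha_{k},\\
z\,\partial_{x}\Gamma_{T}&=-\textstyle\sum_{k}2k\{1+(4k+1)(4k+3)\omega\}\alpha_{k},\\
z\,\partial_{y}\Gamma_{T}&=\textstyle\sum_{k}2k\{1-(4k+1)^{2}\omega\}\alpha_{k}.
\end{align*}
The terms $k=0,-1$ contribute $1-3e^{-4\omega}$, $(2+6\omega)e^{-4\omega}$ and
$(18\omega-2)e^{-4\omega}$. In each series, the other terms add up to less than
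$10^{-3}$ in absolute value. So $\Gamma_{T}\geq0.94$,
$|\partial_{x}\Gamma_{T}|\leq0.15$ and $|\partial_{y}\Gamma_{T}|\leq0.30$. Also
$\partial_{x}\log p\leq2/x-4x$. At $x=y=z$ we obtain
$\partial_{x}\log q\leq-1.68$ and $\partial_{y}\log q\leq0.64$.

The function $\Gamma_{T}$ and its gradient are continuous in $(x,y)$, uniformly
in $T\in(0,1]$. Hence there is $\lambda_{0}$ such that, with $\beta=3/4$,
\begin{equation*}
\partial_{x}\log q\leq-2\beta,\qquad\partial_{y}\log q\leq\beta
\qquad\text{for }|x-z|,|y-z|\leq\lambda_{0}\text{ and all }s .
\end{equation*}
Put $L(s)=\int_{z-b}^{z}q(x,z,s)\,dx$. By (\ref{exp}) and (\ref{cross}),
$P(A_{f})-K(z)$ is at most
\begin{equation*}
\int_{0}^{1}L(s)\Big\{(e^{-2\beta b}-1)+e^{-2\beta b}(e^{\beta b}-1)
+(1-e^{-\beta b})\Big\}\,ds=0 .
\end{equation*}
This proves (\ref{s1b}).

\medskip
\textit{Step 2. Crossings at other points: upper bound.} Let
$\Lambda=1+|\lambda|$. We show that
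\begin{equation}
P(A_{f},\ \|B+f\|>z)\leq C\Lambda^{4}H .  \label{s2}
\end{equation}
Let $I$ be a closed interval which meets $[0,1]$ and has length at most
$\min(r^{2},1/2)$. We claim that for every $t\in I$,
\begin{equation}
P_{x,s}\Big(\min_{I\cap[0,1]}R\leq r,\ \|R\|\leq y\Big)
\leq C(1+x^{-3})K(\sqrt{6}y)\,\frac{r^{3}}{|t-s|^{3/2}} .  \label{hit}
\end{equation}
Some open interval of length $1/6$ in $[0,1]$ misses $I\cup\{s\}$. Given $\bR$
outside it, Anderson's inequality applied to one coordinate bounds the
probability of $\|R\|\leq y$ by $K(\sqrt{6}y)$. It remains to bound the
probability of the first event in (\ref{hit}), and we may assume that
$|t-s|>3r^{2}$. Let $t_{1}$ be the point of $I\cap[0,1]$ farthest from $s$, so
that $|t_{1}-s|\geq\frac{2}{3}|t-s|\geq2r^{2}$. Between $s$ and $t_{1}$,
\begin{equation*}
\bR(t')=\frac{t'-s}{t_{1}-s}\,\bR(t_{1})+\mathbf{b}(t'),
\end{equation*}
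where $\mathbf{b}$ is a Brownian bridge from $0$ to $0$, independent of
$\bR(t_{1})$. On $I\cap[0,1]$ the coefficient is at least $1/2$, and the maximum
$\xi$ of $|\mathbf{b}|$ on this set satisfies $E\xi^{3}\leq Cr^{3}$. The event
implies $R(t_{1})\leq2(r+\xi)$, so (\ref{ball}) gives (\ref{hit}).

For $u=2^{-j}$, $j\geq1$, let $S_{u}=\{t\in[0,1]:|h(t)-h(s)|>u\}$. Let $E_{u}$
be the event that $\|R\|\leq5z/2$ and $R(t)\leq2\Lambda u$ for some
$t\in S_{u}$. Choose a maximal $u^{2}$-separated subset $\{t_{i}\}$ of $S_{u}$.
The intervals $I_{i}=[t_{i}-u^{2},t_{i}+u^{2}]$ cover $S_{u}$, and no point lies
in more than three of them. By (\ref{lip}), $|h-h(s)|>u/2$ on one half of each
$I_{i}$: the left half if $h(t_{i})>h(s)$, and the right half otherwise. We
apply (\ref{hit}) with $r=2\Lambda u$, average over $t$ in this half and sum
over $i$. For $x\in[3z/4,5z/4]$, (\ref{p}) gives $p(x,s)(1+x^{-3})K(7z)\leq C$.
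For these $x$ we get
\begin{equation}
p(x,s)P_{x,s}(E_{u})\leq C\Lambda^{3}u\int_{\mathbb{R}}
\frac{\ind\{|h(t)-h(s)|>u/2\}}{|t-s|^{3/2}}\,dt .  \label{eu}
\end{equation}

Suppose now that $A_{f}$ holds and that $B(t)+f(t)>z$ for some $t$. Write
$(x,s)=(M^{+},\theta^{+})$. Then $x\in[3z/4,5z/4]$, $\|R\|\leq5z/2$ and
\begin{equation*}
R(t)+(z-f(s)-x)<f(t)-f(s),
\end{equation*}
where both terms on the left are nonnegative. Choose $u$ with
$u<|h(t)-h(s)|\leq2u$. Then $E_{u}$ occurs and $0\leq z-f(s)-x\leq2\Lambda u$.
We integrate (\ref{eu}) over these $x$ and over $s$, and sum over $u$. Since
$\sum_{u}u^{2}\ind\{u<2w\}\leq6w^{2}$, the result is at most $C\Lambda^{4}H$.
Crossings of $-z$ are symmetric, and (\ref{s2}) follows.

By (\ref{s1a}), (\ref{s2}) and (\ref{l2}), the first inequality in (\ref{a1})
holds when $|\lambda|\Delta\leq z/4$. Otherwise it is trivial, because then
$K(z)\leq Cz^{3}\leq C|\lambda|^{3}\Delta^{3}\leq C\Lambda^{4}H$.

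\medskip
\textit{Step 3. The effect of the grid.} We show that
\begin{equation}
P(G_{f}\setminus A_{f})\leq C\rho .  \label{s3}
\end{equation}
Since $f$ is linear on each cell, the cell of $t$ has an endpoint $\pi(t)$ with
$f(\pi(t))\geq f(t)$. By symmetry it is enough to consider the values $(x,s)$ of
$(M^{+},\theta^{+})$ with $x>x_{0}:=z-f(s)$. At the cost of a probability
$8\rho$ we may assume that $\min(s,1-s)\geq4\rho$.

By (\ref{gauss}), $\bR(\pi(s))=(d/T)x\mathbf{e}+\xi$, where $d\leq v(s)$ and
$d/T\leq1/4$. The law of $\xi$ does not depend on $x$, and
$E|\xi|\leq\sqrt{3v(s)}$. On $G_{f}$ we have $x-x_{0}\leq R(\pi(s))$, hence
\begin{equation*}
0<x-x_{0}\leq\tfrac{4}{3}\big(x_{0}d/T+|\xi|\big).
\end{equation*}
As $\rho\leq1/40$, some grid point $\eta_{k}$ is at distance at least $1/5$ from
$0,1,s$ and $\pi(s)$. On $G_{f}$ we have $R(\eta_{k})\leq x+5z/4\leq3x$. Given
$\xi$, this has probability at most $C\min(1,x^{3})$, since the conditional
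variance of $\bR(\eta_{k})$ is at least $1/10$. Finally, (\ref{p}) gives
$p(x,s)\min(1,x^{3})(1+x/T)\leq C$. The integral over $x$ is therefore at most
$C(d+E|\xi|)\leq C\sqrt{v(s)}$, and (\ref{mesh}) yields (\ref{s3}).

For $f=0$ we get $\Psi(0)\leq K(z)+C\rho$. By Anderson's inequality this
completes the proof of (\ref{a1}).

\medskip
\textit{Step 4. Crossings at other points: lower bound.} Let $z\geq1$,
$J=[a,1-a]$ and $\lambda=\min(\lambda_{0},\sqrt{a})$. Put
\begin{equation*}
\widetilde{H}(a)=\iint_{J^{2}}
\frac{\min\{(h(t)-h(s))^{2},|t-s|\}}{|t-s|^{3/2}}\,ds\,dt .
\end{equation*}
We show that, for some $c=c(z,a)$,
\begin{equation}
P(A_{f}\setminus G_{f})\geq c\widetilde{H}(a)-4\rho .  \label{s4}
\end{equation}
In the proof of (\ref{s4}) all constants may depend on $z$ and $a$.

Fix $s\in J$ and $0<u<\lambda/2$, and let $x=z-f(s)-u$. Then
$5/8\leq x\leq z+1/4$, $u<x$ and $p(x,s)\geq c$. Put
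$k_{u}(d)=(1+|d|/u^{2})^{-3/2}$, so that $\int_{\mathbb{R}}k_{u}=4u^{2}$. For
$t,t'\in[a/2,1-a/2]$ with $|t-s|\leq|t'-s|$, we have
\begin{align}
P_{x,s}\big(R(t)\leq u,\ \|R\|\leq x+1/2\big)&\geq c\,k_{u}(t-s),  \label{m1}\\
P_{x,s}\big(R(t)\leq u,\ R(t')\leq u\big)&\leq C\,k_{u}(t-s)\,k_{u}(t'-t).
\label{m2}
\end{align}
Indeed, in (\ref{gauss}) the mean has norm at most $Cd$ and the variance lies
between $ad/2$ and $d$. So $P_{x,s}(R(t)\leq u)$ lies between two multiples of
$k_{u}(t-s)$. Given $\bR(t)$ with $R(t)\leq u$, the path $\bR$ is a polygonal
line of norm at most $x$ plus three independent Brownian bridges. These stay in
the ball of radius $1/2$ with probability at least $c$, which gives (\ref{m1}).
Given $\bR(t)$, the variance of $\bR(t')$ is at least $a|t'-t|/4$, which gives
(\ref{m2}).

Let $S=\{t\in J:f(t)-f(s)>2u,\ v(t)\leq u^{2}\}$ and
\begin{equation*}
N=\ind\{\|R\|\leq x+1/2\}\int_{S}\ind\{R(\pi(t))\leq u\}\,dt .
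\end{equation*}
For $t\in S$ we have $|\pi(t)-t|\leq u^{2}\leq a/4$. So (\ref{m1}) and
(\ref{m2}) apply at the points $\pi(t)$, and replacing $\pi(t)$ by $t$ changes
$k_{u}$ by a bounded factor. With $Y=\int_{S}k_{u}(t-s)\,dt$ we obtain
$E_{x,s}N\geq cY$ and $E_{x,s}N^{2}\leq Cu^{2}Y$. By the Cauchy--Schwarz
inequality, $P_{x,s}(N>0)\geq cu^{-2}Y$.

If $N>0$, then $M^{-}\leq1/2$ and $M^{+}+f(s)=z-u$, so $A_{f}$ holds. Also, for
some $t\in S$, $(B+f)(\pi(t))>x-u+f(s)+2u=z$, so $G_{f}$ fails. Integrating over
$s$ and $u$, we get, with $c\leq1$,
\begin{equation*}
P(A_{f}\setminus G_{f})\geq c\iint_{J^{2}}\int_{0}^{(f(t)-f(s))_{+}/2}
\ind\{u^{2}\geq v(t)\}\,\frac{k_{u}(t-s)}{u^{2}}\,du\,ds\,dt .
\end{equation*}
Deleting the indicator increases the triple integral by at most
$4\int\sqrt{v(t)}\,dt\leq4\rho$, as one sees by integrating first in $s$.
Moreover
\begin{equation*}
\int_{0}^{w}\frac{k_{u}(d)}{u^{2}}\,du=d^{-1/2}-(d+w^{2})^{-1/2}
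\geq\frac{\min(w^{2},d)}{4d^{3/2}}\qquad(d>0).
\end{equation*}
The symmetry of $\widetilde{H}(a)$ in $s,t$ now gives (\ref{s4}).

We have
$\Psi(\lambda)=P(A_{f})+P(G_{f}\setminus A_{f})-P(A_{f}\setminus G_{f})$. So
(\ref{s1b}), (\ref{s3}) and (\ref{s4}) yield
$\Psi(\lambda)\leq K(z)+C\rho-c\widetilde{H}(a)$, with $C$ absolute. Anderson's
inequality extends this to all larger values of $|\lambda|$.

\medskip
\textit{Step 5. Removal of the truncation.} We show that
$H(a)\leq C\widetilde{H}(a/2)$, with constants depending on $a$. Step 4, applied
with $a/2$, then gives (\ref{a2}).

Let $d_{0}=\min(a/4,1/64)$, and consider pairs $s<t$ in $J$, with $d=t-s$. By
(\ref{lip}), the pairs with $d>d_{0}$ or $|h(t)-h(s)|\leq\sqrt{d}$ contribute at
most $\widetilde{H}(a)/d_{0}$ to $H(a)$. Call the other pairs steep, and write
$g[s,t]=g(t)-g(s)$. For a steep pair, (\ref{lip}) gives
$\sqrt{d}<h(s)-h(t)\leq g[s,t]$.

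For $w\in J$, let $r=r(w)$ be the largest number in $[0,d_{0}]$ such that
$g[w-r,w+r]\geq\sqrt{r}$. Then
\begin{equation*}
g[w-2r,w+2r]\leq C\sqrt{r}.
\end{equation*}
This follows from maximality if $2r\leq d_{0}$, and from $g[0,1]=1$ otherwise. A
steep pair with $s\leq w\leq t$ has $d\leq r(w)$, and hence
$h(s)-h(t)\leq C\sqrt{r(w)}$. We bound one factor $h(s)-h(t)$ by
$\int_{s}^{t}dg(w)$ and apply Fubini's theorem:
\begin{equation*}
\iint_{\text{steep}}\frac{(h(s)-h(t))^{2}}{d^{3/2}}\,ds\,dt
\leq C\int_{J}\sqrt{r(w)}\int_{0}^{r(w)}\frac{dy}{\sqrt{y}}\,dg(w)
\leq C\int_{J}r\,dg .
\end{equation*}

Conversely, let $r=r(w)>0$, $s\in[w-2r,w-r]$ and $t\in[w+r,w+2r]$. These points
lie in $[a/2,1-a/2]$, and $h(s)-h(t)\geq\sqrt{r}-4r\geq\sqrt{r}/2$. So the
integrand of $\widetilde{H}(a/2)$, divided by $g[s,t]$, is at least $c/r$ on a
set of area $r^{2}$. Inserting $1=\int_{s}^{t}dg(w)/g[s,t]$ and using Fubini's
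theorem again, we get $\widetilde{H}(a/2)\geq c\int_{J}r\,dg$. Theorem A1 is
proved.

\bigskip
\textbf{A1. Proof of Theorem 1}

\medskip
We begin with the two inequalities in iii). The total variation of $h$ is $\nu$,
so $\int(h(s+r)-h(s))^{2}ds\leq\min(2\Delta\nu r,4\Delta^{2})$. Integrating
against $2r^{-3/2}dr$ gives $H\leq16\sqrt{2\nu}\,\Delta^{3/2}\leq32$.

For the lower bound we may assume that $h(s_{0})=\Delta$ for some $s_{0}$,
replacing $h(s)$ by $-h(1-s)$ if necessary. By (\ref{lip}), $s_{0}\geq\Delta$,
$h\geq3\Delta/4$ on $[s_{0}-\Delta/4,s_{0}-\Delta/8]$, and $h\leq\Delta/4$ on
$[\Delta/8,\Delta/4]$. Both intervals lie in $[a,1-a]$, so
$H(a)\geq(\Delta/8)^{2}(\Delta/2)^{2}$.

If $\rho>1/40$, then (\ref{up}) and (\ref{low}) hold trivially with $C=80$ and
$c=1/32$. Let $\rho\leq1/40$. Write
$x_{k}=\sqrt{v_{k}}\,\varepsilon_{k}=W(\eta_{k})-W(\eta_{k-1})$, where
$W(s)=B(s)+sZ$ is a Brownian motion and $Z\sim N(0,1)$ is independent of $B$.
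Under $H_{0}$,
\begin{equation}
\Bn=\frac{M}{\sqrt{Q}},\qquad M=\max_{k}|B(\eta_{k})+Zh(\eta_{k})|,\qquad
Q=\sum_{k}x_{k}^{2}-\frac{Z^{2}}{n}.  \label{M}
\end{equation}
Thus $P(M\leq z)=E\Psi(Z)$, and Theorem A1 gives (\ref{up}) and (\ref{low}) with
$M$ in place of $\Bn$. It remains to prove that
\begin{equation}
\sup_{z>0}|P(\Bn>z)-P(M>z)|\leq C\rho .  \label{stud}
\end{equation}

We first bound the density of $M$. Regard $M$ as a seminorm of
$(x_{1},\dots,x_{n})$, and allow the $x_{k}$ to be independent centred normal
variables with any variances in $[v_{k}/2,2v_{k}]$. Let $F$ be the distribution
function of $M$. Cut the sample into four consecutive blocks whose sums have
variances at least $1/10$. If $M\leq y$, the vector of these sums is within
$4y$ of a fixed line in $\mathbb{R}^{4}$. So $F(y)\leq Cy^{3}$. Also, $M$ is at
most twice the largest absolute partial sum, so
$F(y)\geq P(\sup_{[0,2]}|W|\leq y/2)\geq e^{-C/y^{2}}$. Gaussian measures are
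log-concave (Pr\'{e}kopa (1973)), so $\log F$ is concave. Therefore $M$ has a
density, and
\begin{equation}
F'(y)\leq\frac{2F(y)}{y}\log\frac{1}{F(y/2)}\leq C\min(1,y^{-3}).  \label{dens}
\end{equation}
In particular the density of $\log M$ is at most $C$.

Let $U=\rho^{-1}\sum_{k}(x_{k}^{2}-v_{k})$, so that $EU^{2}=2$. Outside an event
of probability at most $\rho+32\rho^{2}$, we have $Z^{2}\leq1/\rho$ and
$|U|\leq1/(4\rho)$. Then (\ref{mesh}) gives $|Q-1|\leq\rho(|U|+1)\leq1/2$, and
so $\frac{1}{2}|\log Q|\leq\rho(|U|+1)$. The difference in (\ref{stud}) is
therefore at most
\begin{equation*}
C\rho+\sum_{j\geq0}e^{-j/4}\sum_{\pm}
E\Big(e^{\pm U/4}\,\ind\{|\log M-\log z|\leq(j+2)\rho\}\Big).
\end{equation*}
Since $v_{k}\leq\rho$, we have
$Ee^{\pm U/4}\leq\exp\{2\sum_{k}(v_{k}/4\rho)^{2}\}=e^{1/8}$. Under the
probability with density proportional to $e^{\pm U/4}$, the $x_{k}$ are
independent centred normal variables with variances
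$v_{k}/(1\mp v_{k}/(2\rho))\in[v_{k}/2,2v_{k}]$. By (\ref{dens}), each
expectation is at most $C(j+2)\rho$. This proves (\ref{stud}), and with it
(\ref{up}) and (\ref{low}). The bound (\ref{be}) follows from (\ref{up}) and
$H\leq32\Delta^{3/2}$.

\bigskip
\textbf{A2. Proof of Theorem 2}

\medskip
i) We have $\rho^{2}\leq\max_{k}v_{k}\rightarrow0$. So (c) implies (a) by
(\ref{be}), and (a) clearly implies (b). If $\Delta\geq\delta>0$ along a
subsequence, then $H(\delta/8)\geq\delta^{4}/256$ there, and (\ref{low})
excludes (b).

ii) By monotonicity in $\tau$, (\ref{sv}) is equivalent to
$\Delta\rightarrow0$. Since $\max_{k}v_{k}\leq2\Delta+1/n$, sufficiency follows
from i). Conversely, assume that $\Bn\rightarrow\Bi$ in distribution. We show
that $V_{n}\rightarrow\infty$ and $\sigma_{n}^{2}/V_{n}\rightarrow0$. These
imply $\max_{k}v_{k}\rightarrow0$, so that i) applies.

Suppose that $V_{n}$ is bounded. Then $S=\sum_{k}\sigma_{k}\varepsilon_{k}$ and
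$Q_{\infty}=\sum_{k}\sigma_{k}^{2}\varepsilon_{k}^{2}$ converge almost surely.
Taking $k=[\sqrt{n}]$ in the definition of $\Bn$ gives
$\liminf\Bn\geq|S|/\sqrt{Q_{\infty}}$. Conditioning on the $|\varepsilon_{k}|$
gives $E(S^{2}/Q_{\infty})=1$. We apply Fatou's lemma to $\min(\Bn^{2},L)$ and
let $L\rightarrow\infty$, to obtain $E\Bi^{2}\geq1$. This is impossible, since
$E\Bi^{2}=\sum_{k\geq1}(-1)^{k-1}k^{-2}=\pi^{2}/12$.

Suppose next that $\sigma_{n}^{2}/V_{n}\geq\delta>0$ along a subsequence. Let
$\overline{x}$ and $Q'$ be the mean and the residual sum of squares of
$x_{1},\dots,x_{n-1}$, and let $w=(x_{n}-\overline{x})/\sqrt{Q'}$. Adding
$x_{n}$ to the sample changes the $k$th centred partial sum, $k<n$, by
$-(k/n)(x_{n}-\overline{x})$. Also $Q=Q'\{1+(1-1/n)w^{2}\}$. Hence
\begin{equation*}
\Bn\leq\frac{\mathcal{B}_{n-1}+|w|}{\sqrt{1+w^{2}/2}} .
\end{equation*}
If $\Bn>z\geq20$, one of three cases occurs.

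\textbullet\ $Q'>25$. Then $2\sup_{[0,1]}|W|\geq M>5z$, which has probability at
most $2e^{-25z^{2}/8}$.

\textbullet\ $|w|>1$. Then $\mathcal{B}_{n-1}>\sqrt{3/2}\,(z-\sqrt{2})\geq1.1z$.

\textbullet\ $Q'\leq25$ and $|w|\leq1$. Then
$\mathcal{B}_{n-1}>z+zw^{2}/5-|w|$.

\noindent On $\{Q'\leq25\}$, the conditional density of $w$ given
$x_{1},\dots,x_{n-1}$ is at most $2/\sqrt{\delta}$. Both $\Bn$ and
$\mathcal{B}_{n-1}$ tend to $\Bi$ in distribution. We pass to the limit and use
$1-K(y)\leq2e^{-2y^{2}}\leq2e^{-2z^{2}-4z(y-z)}$. This gives
\begin{equation*}
1-K(z)\leq2e^{-25z^{2}/8}+2e^{-2.42z^{2}}
+\frac{4e^{-2z^{2}}}{\sqrt{\delta}}\int_{\mathbb{R}}e^{4z|w|-4z^{2}w^{2}/5}\,dw .
\end{equation*}
As $z\rightarrow\infty$ the right side is $O(e^{-2z^{2}}/z)$, while the left
side is equivalent to $2e^{-2z^{2}}$. This contradiction ends the proof.

\bigskip
\textbf{A3. Proof of Theorem 3}

\medskip
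The constants may depend on $b$ and $z$, so we may take $n$ large, uniformly in
$\delta$. The average $\overline{b}_{n}$ of the $b(k/n)$ tends to
$\int_{0}^{1}b>-1$. Hence $V_{n}\geq cn$, $\rho\leq Cn^{-1/2}$ and
$\Delta\leq\nu\leq C\delta$. By Theorem 1 iii), $H\leq C\delta^{2}$.

There is a fixed interval on which $b-\overline{b}_{n}\geq c$. If $k/n$ lies in
it, then $v_{k}\geq1/n$, and the slope of $h$ on the $k$th cell is
\begin{equation*}
1-\frac{1}{nv_{k}}=\frac{\delta\,(b(k/n)-\overline{b}_{n})}{\sigma_{k}^{2}}
\geq c\delta .
\end{equation*}
These cells form an interval of length at least $3a$, for some $a=a(b)>0$. Its
middle third lies in $[a,1-a]$, so $H(a)\geq c\delta^{2}$. The result follows
from (\ref{up}) and (\ref{low}).

\bigskip
\textbf{A4. Proof of Theorem 4}

\medskip
i) Here $\rho^{2}=5/(4n)$, and the upper bound is (\ref{be}). The interval
$[1/4,3/4]$ splits into at most $2m$ pieces, of lengths $l_{i}$, on which $h$
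has slope $1/3$ or $-1$. By convexity,
$H(1/4)\geq c\sum_{i}l_{i}^{5/2}\geq cm^{-3/2}$, and (\ref{low}) applies.

ii) Here $h=0$ and $\eta_{k}=k/n$. Let $x\in[1,2]$, and let $s\in[1/4,3/4]$ be
such that $ns$ is at distance at least $1/4$ from the integers. By
(\ref{ball}),
\begin{equation*}
P_{x,s}\Big(\min_{k}R(k/n)\leq\gamma n^{-1/2}\Big)
\leq C\gamma^{3}\sum_{k}|k-ns|^{-3/2}\leq C\gamma^{3}.
\end{equation*}
As in the proof of (\ref{m1}), $P_{x,s}(M^{-}\leq1)\geq c_{0}$ for an absolute
$c_{0}>0$. Fix $\gamma\in(0,1]$ with $C\gamma^{3}\leq c_{0}/2$, and integrate
over these $s$ and over $1<x<1+\gamma n^{-1/2}$. For large $n$ we get
\begin{equation*}
P(M\leq1)-K(1)=P(M\leq1<\|B\|)\geq cn^{-1/2}.
\end{equation*}
On the other hand, the residual vector is spherically distributed in a
hyperplane. So $\Bn$ is independent of $Q$, and $nQ$ has the $\chi_{n-1}^{2}$
law. It follows that $P(M\leq1)\leq EK(Q^{-1/2})+\sup_{z}|D_{n}(z)|$. The
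function $K(y^{-1/2})$ is bounded, and smooth near $y=1$. Since $E(Q-1)$ and
$E(Q-1)^{2}$ are $O(1/n)$, Taylor's formula gives $EK(Q^{-1/2})=K(1)+O(1/n)$.
The assertion follows.

\bigskip
\textbf{A5. Proof of Theorem 5}

\medskip
We may assume that $\rho,r_{n}\leq1/40$. Define $M$ from $W$ as in (\ref{M}).
With probability at least $1-r_{n}$,
\begin{equation*}
\frac{M-2r_{n}}{\sqrt{1+r_{n}}}\leq\Bn\leq\frac{M+2r_{n}}{\sqrt{1-r_{n}}} .
\end{equation*}
In that case the events $\{\Bn>z\}$ and $\{M>z\}$ can differ only if
$|M-z|\leq(2+z)r_{n}$. By (\ref{dens}) this has probability at most $Cr_{n}$. So
(\ref{stud}) holds with $r_{n}$ in place of $\rho$, which proves the first
assertion.

For i.i.d.\ $\varepsilon_{k}$ and $\max_{k}v_{k}\rightarrow0$, the variables
$\sqrt{v_{k}}\,\varepsilon_{k}$ satisfy Lindeberg's condition. By the invariance
principle of Prokhorov (1956), the polygonal line through the points
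$(\eta_{k},\sum_{j\leq k}\sqrt{v_{j}}\,\varepsilon_{j})$ converges weakly to $W$
in $C[0,1]$. By Skorohod's representation theorem, the convergence can be
realised almost surely. Truncating $\varepsilon_{k}^{2}$ at a large fixed level
shows that $\sum_{k}v_{k}\varepsilon_{k}^{2}\rightarrow1$ in $L^{1}$, and hence
$n\widehat{\sigma}^{2}/V_{n}\rightarrow1$ in probability. Thus we can take
$r_{n}\rightarrow0$, and the proof of Theorem 2 i) applies.

\bigskip
\textbf{A6. Proof of Theorem 6}

\medskip
The constants may depend on the law of $(\sigma_{k})$. Let $\eta(\tau)$ be the
inverse of $g$. Both functions are Lipschitz, with constants which are
nonrandom and do not depend on $n$. For $\tau\in[0,1]$ put
\begin{equation*}
X_{n}(\tau)=n^{-1/2-d}\int_{0}^{n\tau}
\big(\sigma_{\lceil y\rceil}^{2}-E\sigma_{1}^{2}\big)\,dy,\qquad
Y_{n}(\tau)=X_{n}(\tau)-\tau X_{n}(1),
\end{equation*}
and let $Y_{n}=0$ elsewhere. Then $h(\eta(\tau))=n^{1/2+d}Y_{n}(\tau)/V_{n}$,
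and $cn\leq V_{n}\leq Cn$.

The assumptions give
$E(X_{n}(\tau)-X_{n}(\tau'))^{2}\leq C|\tau-\tau'|^{1+2d}$. Hence
$E(Y_{n}(\tau)-Y_{n}(\tau'))^{2}\leq C\min(1,|\tau-\tau'|)$. The change of
variables $s=\eta(\tau)$ yields $EH\leq Cn^{2d-1}$.

Moreover, $E(X_{n}(\tau)-X_{n}(\tau'))^{2}\rightarrow\kappa|\tau-\tau'|^{1+2d}$.
So the covariance of $X_{n}$ tends to that of a fractional Brownian motion of
index $1/2+d<1$, which is nondegenerate. Thus
$E(Y_{n}(\tau)-Y_{n}(\tau'))^{2}$ has a positive limit for distinct
$\tau,\tau'\in[1/4,3/4]$. For a small nonrandom $a$, $\eta$ maps this interval
into $[a,1-a]$, and Fatou's lemma gives $\liminf n^{1-2d}EH(a)>0$. Finally
$\rho\leq Cn^{-1/2}$. Both assertions follow by applying (\ref{up}) and
(\ref{low}) conditionally on $(\sigma_{k})$ and taking expectations.

\end{document}
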